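\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\numberwithin{equation}{section}

\def\bigO{\mathcal{O}}
\def\PP{\mathbb{P}}

\title[Symmetric fair division with connected pieces]{No tears and no crumbs!\\
Symmetric fair division with connected pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A cake cutting algorithm is \emph{symmetric} if the value received by a player does not depend on the order in which the players are listed. The classical proportional algorithms give one interval to each player but are not symmetric, and the known symmetric algorithms for $n$ players do not guarantee intervals. We study deterministic algorithms in the Robertson-Webb model which allocate the whole cake and have both properties.

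In the first part, we give a symmetric and proportional algorithm with connected pieces. It works for all non-atomic measures and uses $\bigO(n^2)$ queries. It rests on a combinatorial theorem, which we prove with a periodicity argument in the spirit of Fine and Wilf.

In the second part, for measures with full support, we characterize the continuous anonymous fairness guarantees that finite symmetric algorithms with connected pieces can approach. They are the same as for algorithms which only give equal values to players with equal measures. We deduce that the best envy ratio lies between $\lfloor n/2\rfloor/\sqrt2$ and $\lfloor n/2\rfloor$, and that envy can be made arbitrarily small if and only if $n\leq 3$. For $n\geq4$ this strengthens Stromquist's impossibility theorem.
\end{abstract}

\maketitle

\section*{Introduction}

A heterogeneous good, represented by the cake $X=[0,1]$, has to be shared among $n$ players. This problem goes back to Steinhaus \cite{Steinhaus}; see \cite{RobertsonWebb} for an introduction. When the good is a strip of land or a period of time, each player wants a single interval. The players also want the result not to depend on who is called first. We study whether these two wishes can be granted together.

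Player $p$ has a non-atomic probability measure $\mu_p$ on $X$, and the list $\underline\mu=[\mu_1,\ldots,\mu_n]$ is called a \emph{profile}. A measure is \emph{hungry} if it gives a positive value to every interval of positive length, and a profile is hungry if all its measures are. A \emph{connected division} consists of points $0=z_0\leq z_1\leq\cdots\leq z_n=1$ and of a bijection between the $n$ pieces $[z_{j-1},z_j]$ and the players. Thus the whole cake is allocated. The piece of player $p$ is denoted by $X_p$, and a piece reduced to a point is called empty.

The division is \emph{proportional} if $\mu_p(X_p)\geq 1/n$ for every $p$. Its \emph{envy ratio} is the least $\rho\in[1,\infty]$, and its \emph{additive envy} is the least $\varepsilon\geq0$, such that for all $p,q$ we have respectively
$$\mu_p(X_p)\geq \mu_p(X_q)/\rho,\qquad\qquad \mu_p(X_p)\geq\mu_p(X_q)-\varepsilon.$$
It is \emph{envy-free} if its additive envy is zero.

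We work in the Robertson-Webb model \cite{RobertsonWebb,Woeg}, where a mediator learns about the measures through two kinds of queries:
\begin{enumerate}
\item $eval_p(x,y)$ returns $\mu_p([x,y])$;
\item $cut_p(x,a)$ returns the smallest $y\geq x$ with $\mu_p([x,y])=a$, or $\infty$ if there is none.
\end{enumerate}
In this article an \emph{algorithm} is deterministic and stops on every profile for which it is designed. No bound on its number of queries is assumed unless one is stated. It is \emph{connected} if it always returns a connected division.

\begin{Def}
An algorithm is \emph{symmetric} if permuting the input list never changes the value that a player gives to her own share. It is \emph{aristotelian} if $\mu_p=\mu_q$ always implies $\mu_p(X_p)=\mu_q(X_q)$.
\end{Def}

The first notion is due to Manabe and Okamoto \cite{ManabeOkamoto}, under the name of meta-envy-freeness. The second is the classical axiom of equal treatment of equals. We use the names given by Ch\`eze \cite{Cheze}. Exchanging two players with the same measure shows that a symmetric algorithm is aristotelian.

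The last diminisher procedure \cite{Steinhaus} and the Even-Paz algorithm \cite{EvenPaz} are connected and proportional. Ch\`eze \cite{Cheze} observed that they are not even aristotelian, and he constructed a symmetric and proportional algorithm with $\bigO(n^3)$ queries. Aigner-Horev and Segal-Halevi \cite{AignerSegal} then made the number of arithmetic operations polynomial. Both algorithms follow Kuhn's method \cite{Kuhn} and call themselves on unions of intervals, so they do not guarantee connected pieces.

The difficulty comes from the surplus. If cake could be thrown away, we would simply trim each piece of the Even-Paz algorithm to the value $1/n$. When nothing is thrown away, the cuts must satisfy exact equations. A solution exists, because connected envy-free divisions exist \cite{Stromquistexist}. But Stromquist \cite{Stromquist} proved that for $n\geq3$ no algorithm finds those divisions. Our first result is that symmetry can nevertheless be obtained without a single extra piece.

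\begin{Thm}\label{thm:prop}
For every $n$ there is a connected, symmetric and proportional algorithm, valid for all non-atomic measures. It uses $\bigO(n^2)$ queries and a polynomial number of arithmetic operations and comparisons.
\end{Thm}

To our knowledge, it was not known whether a connected, proportional and aristotelian algorithm exists for general $n$, with any finite number of queries.

The idea is to seat one whole group of seemingly identical players side by side and to let this group share the surplus. The main work is to prove that some group can always be seated in this way. Our second result says that this method is forced.

\begin{Def}
A \emph{team structure} on a profile is a partition of the players into teams such that teammates have the same measure. Different teams may also have the same measure. A \emph{block division} is a connected division in which teammates receive equal values and the pieces of at least one team are consecutive.

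A \emph{criterion} is a continuous real function $\Phi$ of the stochastic matrix $\big(\mu_p(X_q)\big)_{p,q}$ which is invariant under renaming the players.
\end{Def}

\begin{Thm}\label{thm:char}
Fix $n$, a criterion $\Phi$ and a real number $c$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, some connected symmetric algorithm for hungry profiles guarantees $\Phi\geq c-\varepsilon$.
\item[(ii)] For every $\varepsilon>0$, some connected aristotelian algorithm for hungry profiles guarantees $\Phi\geq c-\varepsilon$.
\item[(iii)] Every profile, with every team structure, has a block division with $\Phi\geq c$.
\end{enumerate}
\end{Thm}

Condition (iii) does not mention algorithms. We use it to find out how much envy is unavoidable.

\begin{Thm}\label{thm:envy}
Let $n\geq2$ and $h=\lfloor n/2\rfloor$, and consider algorithms for hungry profiles.
\begin{enumerate}
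\item[(a)] If $n\geq4$, no connected aristotelian algorithm guarantees an envy ratio at most $\rho$ with $\rho<h/\sqrt2$. None guarantees an additive envy at most $\varepsilon$ with
$$\varepsilon<\frac{h^2-2}{h(3h+4)}.$$
This last bound is at least $1/10$ and tends to $1/3$.
\item[(b)] For every $\varepsilon>0$, some connected symmetric algorithm guarantees an envy ratio at most $h+\varepsilon$.
\end{enumerate}
In particular, connected symmetric algorithms with arbitrarily small envy exist if and only if $n\leq3$.
\end{Thm}

An envy-free algorithm is aristotelian, so part (a) contains Stromquist's impossibility theorem for $n\geq4$. It shows that the impossibility persists when envy is forbidden only between identical players and a large envy is tolerated between the others. Without the aristotelian condition the situation is very different. An envy ratio close to $2$ can be reached in polynomial time \cite{ABKR,BarmanKulkarni}, and any positive additive envy can be reached with finitely many queries \cite{BranzeiNisan}; see \cite{MackenzieSuzuki} for recent bounds. Connectedness matters too, since symmetric envy-free algorithms with disconnected pieces exist \cite{Cheze}.

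A proportional division has envy ratio at most $n-1\leq 2h$. Hence the worst-case envy ratio of the algorithm of Theorem~\ref{thm:prop} is optimal, among connected aristotelian algorithms, up to a factor $2\sqrt2$.

\subsection*{Structure of the paper}
Section~\ref{sec:words} contains the combinatorial theorem, stated for words. In Section~\ref{sec:prop} we turn it into an algorithm and prove Theorem~\ref{thm:prop}. Theorems~\ref{thm:char} and~\ref{thm:envy} are proved in Section~\ref{sec:limits}. Section~\ref{sec:conclusion} lists some questions.

\section{Seating equal players side by side}\label{sec:words}

\subsection{Admissible words}
Consider a finite nonempty alphabet. Each letter $A$ has an integer multiplicity $k_A\geq1$, and $n=\sum_A k_A$. For each $j=0,\ldots,n$ we are given an arbitrary total order $\leq_j$ on the alphabet. In the application, a letter is a group of players, and $\leq_j$ compares the points where the groups see a fraction $j/n$ of the cake.

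\begin{Def}
A word $w_{a+1}\cdots w_t$, written on the positions $a+1,\ldots,t$ with $0\leq a<t\leq n$, is \emph{admissible} if each letter $A$ occurs at most $k_A$ times and
$$w_j\leq_j w_{j+1}\quad\text{for } a<j<t.$$
It is \emph{complete} if $a=0$ and $t=n$. A letter $A$ is \emph{exhausted} in the word if it occurs $k_A$ times. It forms a \emph{block} if, moreover, these occurrences are consecutive.
\end{Def}

We want a complete admissible word with a block. The letter which forms the block cannot be prescribed. For example, take $k_A=2$ and $k_B=3$, with $A<_jB$ for odd $j$ and $B<_jA$ for even $j$. In a complete admissible word, a block $AA$ on the positions $a+1,a+2$ requires $a$ to be even at its left end and odd at its right end. However, $ABBBA$ is admissible.

For $1\leq j\leq n$ let $M(j)$ be the smallest letter for $\leq_j$. Let $M(0)$ be a symbol outside the alphabet.

\begin{Def}
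A \emph{seed} is an admissible word $w_{a+1}\cdots w_t$ of the form $C^{k_C}B^r$, with $r\geq0$, whose last letter is $M(t)$.
\end{Def}

A seed is determined by $C$, $a$ and $t$, so there are at most $n^3$ seeds. We try to complete a seed greedily. The second step below is the rule of the last diminisher procedure.

\medskip
\noindent\texttt{Extend}\\
\textsf{Input:} A seed $w_{a+1}\cdots w_t$.\\
\textsf{Output:} A complete word, or a failure.
\begin{enumerate}
\item For $j$ from $a$ down to $1$ do:
\begin{enumerate}
\item Call a letter $A$ \emph{eligible at $j$} if $A\leq_j w_{j+1}$ and $A$ is not exhausted in $w_{j+1}\cdots w_t$.
\item If no letter is eligible, stop: the seed \emph{fails at $j$}.
\item Otherwise let $w_j$ be the largest eligible letter for $\leq_{j-1}$.
\end{enumerate}
\item For $j$ from $t+1$ to $n$, let $w_j$ be the smallest letter for $\leq_j$ among those not exhausted in $w_1\cdots w_{j-1}$.
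\end{enumerate}
\medskip

A seed which does not fail is \emph{successful}. The word obtained is then admissible. Indeed, $w_j\leq_jw_{j+1}$ holds for $j\leq a$ by eligibility, for $j=t$ because $w_t=M(t)$, and for $j>t$ because $w_{j+1}$ was available when $w_j$ was chosen. The first letter of the seed forms a block.

\begin{Rem}\label{rem:local}
If $k_C=n-d$, a seed beginning with $C$ has $a\leq d$ and $t\geq a+k_C\geq n-d$. Therefore the list of these seeds, and the result of \texttt{Extend} on them, depend only on the orders $\leq_j$ with $j\leq d$ or $j\geq n-d$.
\end{Rem}

\begin{Lem}\label{lem:fail}
Suppose that the seed $w_{a+1}\cdots w_t$ fails at $\tau$, where $1\leq\tau\leq a$. Let $U$ be the set of letters exhausted in $w_{\tau+1}\cdots w_t$.
\begin{enumerate}
\item We have $\sum_{A\in U}k_A\leq t-\tau$.
\item Let $\tau\leq j'\leq j\leq a$. A letter which is eligible at $j$ and is not exhausted in $w_{j'+1}\cdots w_t$ is eligible at $j'$.
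\item If $A\leq_jw_{j+1}$ for some $j\in[\tau,a]$, then $A\in U$. In particular $U$ contains $M(\tau),\ldots,M(a)$.
\end{enumerate}
\end{Lem}

\begin{proof}
The first point holds because the word has length $t-\tau$. If $A$ is eligible at $j>\tau$, then $A\leq_{j-1}w_j$ by the choice of $w_j$. So $A$ is eligible at $j-1$ unless it has become exhausted, and the second point follows by induction. In the third point, $A$ is already exhausted at step $j$ or is eligible at $j$. As no letter is eligible at $\tau$, the second point gives $A\in U$.
\end{proof}

\subsection{A periodicity lemma}
We say that $j\in\{1,\ldots,n\}$ is a \emph{break} if the letter $A=M(j)$ satisfies
$$j\geq k_A\quad\text{and}\quad M(j-k_A)\neq A.$$
Before the first break, the occurrences of $A$ in the sequence $M$ repeat backwards with period $k_A$. The next lemma shows that this cannot last long. It is a one-sided relative of the theorem of Fine and Wilf \cite{FineWilf} and of its extension to sums of periodic functions, see \cite{Sun}.

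\begin{Lem}\label{lem:window}
Let $1\leq\tau\leq t\leq n$, and suppose that there is no break in $[1,t]$. If a set $U$ of letters contains $M(\tau),\ldots,M(t)$, then
$$t-\tau+1\leq\sum_{A\in U}(k_A-1).$$
\end{Lem}

\begin{proof}
Let $L$ be the right-hand side and suppose that $t-\tau\geq L$. Let $u$ be the largest index in $[0,\tau-1]$ with $M(u)\notin U$. Then $u+L+1\leq t$, and $U$ contains $M(u+1),\ldots,M(t)$.

For $A\in U$ take independent random variables $\xi_A$, uniform on $\{0,\ldots,k_A-1\}$, and set $Y=u+\sum_{A\in U}\xi_A$. We have $u\leq Y\leq u+L$, and $Y=u$ with positive probability. Thus
\begin{equation}\label{eq:avg}
\PP\big(M(Y+1)\in U\big)=1>\PP\big(M(Y)\in U\big).
\end{equation}
Now fix $A\in U$ and condition on the value $y$ of $Y-\xi_A$. Then $Y$ is uniform on $\{y,\ldots,y+k_A-1\}$, so that
$$\PP\big(M(Y+1)=A\mid y\big)-\PP\big(M(Y)=A\mid y\big)
=\frac{\mathbf 1_{M(y+k_A)=A}-\mathbf 1_{M(y)=A}}{k_A}.$$
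This is at most $0$, because $y+k_A\leq u+L+1\leq t$ is not a break. Averaging over $y$ and summing over $A\in U$ contradicts \eqref{eq:avg}.
\end{proof}

\subsection{Existence of a block}

\begin{Thm}\label{thm:block}
For all multiplicities and all orders, some seed is successful. In particular, there exists a complete admissible word with a block.
\end{Thm}

\begin{proof}
If there were no break, Lemma~\ref{lem:window} would give $n\leq\sum_A(k_A-1)<n$. Let $b$ be the first break. We suppose that every seed fails, and we begin with the following claim.
\begin{equation}\label{eq:claim}
\text{If $s$ is a positive multiple of $k_D$ and $s\leq t<b$, then } M(t)\leq_s D.
\end{equation}

Suppose that the claim is false for a letter $D$. Take the smallest multiple $s$ for which it is false, and a letter $B>_sD$ among $M(s),\ldots,M(b-1)$. Let $t\geq s$ be the smallest index with $M(t)=B$. Then $s<t<b$. Moreover $t-s\leq k_B$: otherwise, as $t$ is not a break, $t-k_B$ would be a smaller such index. So $D^{k_D}B^{t-s}$, written on the positions $a+1,\ldots,t$ with $a=s-k_D$, is a seed.

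This seed fails at some $\tau\in[1,a]$. Let $U$ be as in Lemma~\ref{lem:fail}. Since $a$ is a positive multiple of $k_D$ smaller than $s$, we have $M(j)\leq_aD=w_{a+1}$ for all $j\in[a,t]$. By Lemma~\ref{lem:fail}(3), $U$ contains these letters, as well as $M(\tau),\ldots,M(a)$. Lemma~\ref{lem:window} and Lemma~\ref{lem:fail}(1) give
$$t-\tau+1\leq\sum_{A\in U}(k_A-1)\leq t-\tau.$$
This is absurd, and \eqref{eq:claim} is proved.

\smallskip
Now set $C=M(b)$ and $a=b-k_C$, and consider the seed $C^{k_C}$ on the positions $a+1,\ldots,b$. It fails at some $\tau\in[1,a]$, and we denote by $U$ the corresponding set of exhausted letters. Since $b$ is a break, $M(a)\neq C$. So $M(a)$ is eligible at $a$, and $\tau<a$.

As $C\in U$, we have $\sum_{A\in U}(k_A-1)<b-\tau$. By Lemma~\ref{lem:window} applied to $[\tau,b-1]$, there is an index $t\in[\tau,b-1]$ such that $B=M(t)$ is not in $U$. Lemma~\ref{lem:fail}(3) then gives
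\begin{equation}\label{eq:above}
t>a\qquad\text{and}\qquad w_{j+1}<_jB\quad\text{for all }j\in[\tau,a].
\end{equation}

Let $D=w_{\tau+1}$ be the last letter written by \texttt{Extend}. It differs from $C$, which was exhausted from the start, and it belongs to $U$ by Lemma~\ref{lem:fail}(3) with $j=\tau$. So $D$ occupies $k_D$ of the positions $\tau+1,\ldots,a$, and the rightmost of them is at least $\tau+k_D$. The letter $D$ was eligible at that position, and it became exhausted only when position $\tau+1$ was filled. By Lemma~\ref{lem:fail}(2), it is eligible at each of $\tau+1,\ldots,\tau+k_D$.

One of these $k_D$ consecutive integers, say $s$, is a multiple of $k_D$. By \eqref{eq:above} we have $s\leq a<t<b$ and
$$D\leq_sw_{s+1}<_sB=M(t).$$
This contradicts \eqref{eq:claim}.
\end{proof}

\section{A connected, symmetric and proportional cake cutting algorithm}\label{sec:prop}

\subsection{Blind algorithms}
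As in \cite{Cheze}, we put together the players who have answered alike. A \emph{question} is a rule which extracts one number from a player's measure with a bounded number of queries. An example is $cut_p\big(x,eval_p(x,y)/2\big)$.

The mediator keeps an ordered list of \emph{groups} which partition the players. At the start there is one group. To ask a question to a group, she puts it to all its members. She then replaces the group, at its place in the list, by the subgroups of players with equal answers, in increasing order of the answers. At the end she gives $|G|$ pieces to each group $G$, and these pieces are distributed inside $G$ in the order of the input.

The algorithm is \emph{blind} if, apart from this last distribution, every decision depends only on the answers given by the successive groups and on their sizes.

\begin{Lem}\label{lem:blind}
Suppose that an algorithm is blind, and that each player always gives the same value to all the pieces of her group. Then the algorithm is symmetric.
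\end{Lem}

\begin{proof}
Run the algorithm twice on the same players, listed in two different orders. By induction on the number of questions, the two runs ask the same questions and form the same groups. So each group receives the same pieces in both runs, and a player is indifferent between them.
\end{proof}

\subsection{Plans}
Our algorithm is recursive. Each call receives a single group of players and an interval $J$ to which they all give a positive value. A query to the normalized restriction of $\mu_p$ to $J$ costs a bounded number of queries to $\mu_p$. So, to describe one call, we may suppose that $J=[0,1]$ and $\mu_p(J)=1$. We denote by $n$ the number of players in the call.

The \emph{marks} of player $p$ are
$$x_p(0)=0,\qquad x_p(j)=cut_p(0,j/n)\ \text{ for }0<j<n,\qquad x_p(n)=1.$$

\begin{Def}
A \emph{plan} is a word $w_1\cdots w_n$ whose letters are the current groups, in which each group $G$ occurs $|G|$ times, together with a group $C$ occupying consecutive positions $a+1,\ldots,a+k$, where $k=|C|$. We require that
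\begin{equation}\label{eq:plan}
x_p(j)\leq x_q(j)\quad\text{for all }p\in w_j,\ q\in w_{j+1},
\end{equation}
whenever $0<j<n$ and $j$ is not strictly between $a$ and $a+k$. We call $C$ the block of the plan.
\end{Def}

If a group other than $C$ splits, we replace its occurrences, from left to right, by its subgroups in the order of the list, each as many times as its size. The result is still a plan. This update is understood after each question below.

\medskip
\noindent\texttt{Sweep}\\
\textsf{Input:} A plan, with block $C$ on the positions $a+1,\ldots,a+k$.\\
\textsf{Output:} Pieces for the groups other than $C$, and an interval $J'$.
\begin{enumerate}
\item Set $z_0:=0$. For $j$ from $1$ to $a$, ask the group $w_j$ the question $cut_p(z_{j-1},1/n)$. Let $z_j$ be the answer of the subgroup which now occupies position $j$.
\item Set $z_n:=1$. For $j$ from $n$ down to $a+k+1$, ask the group $w_j$ the question $cut_p\big(0,eval_p(0,z_j)-1/n\big)$. Let $z_{j-1}$ be the answer of the subgroup which now occupies position $j$.
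\item For each position $j$ outside the block, give $[z_{j-1},z_j]$ to the group $w_j$. Return $J':=[z_a,z_{a+k}]$.
\end{enumerate}
\medskip

\begin{Prop}\label{prop:sweep}
The procedure \texttt{Sweep} is well defined and uses $\bigO\big((n-k)^2\big)$ queries. Its pieces and $J'$ partition the cake. Each player outside $C$ gives the value $1/n$ to every piece of her group, and $\mu_p(J')\geq k/n$ for all $p\in C$.
\end{Prop}

\begin{proof}
We show by induction on $j=1,\ldots,a+1$ that $z_{j-1}\leq x_p(j-1)$ for all $p\in w_j$. This is clear for $j=1$. If it holds for some $j\leq a$, then $\mu_p([z_{j-1},x_p(j)])\geq1/n$. So the answer of $p$ is finite and at most $x_p(j)$, and \eqref{eq:plan} gives the statement for $j+1$.

Similarly, $z_j\geq x_p(j)$ for all $p\in w_j$ and $j=n,\ldots,a+k$. Indeed, if this holds for some $j>a+k$, then $\mu_p([0,z_j])-1/n\geq(j-1)/n$. So the answer of $p$ lies in $[x_p(j-1),z_j]$, and we apply \eqref{eq:plan} again.

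For $p\in C$ we obtain $z_a\leq x_p(a)<x_p(a+k)\leq z_{a+k}$. Thus the two sweeps do not meet, and $\mu_p(J')\geq k/n$. When a piece is cut, all members of the group at its position give it the value $1/n$, and this remains true when the group splits later. Finally, each of the $n-k$ questions is put to at most $n-k$ players.
\end{proof}

\subsection{Finding a plan}
Groups whose marks are known form an alphabet as in Section~\ref{sec:words}. The multiplicity of a group is its size, and $\leq_j$ compares the $j$-th marks. Ties are broken by the order of the list, except that a letter of multiplicity greater than $n/2$ comes last. A complete admissible word with a block is then a plan.

We could therefore ask for all the marks and apply Theorem~\ref{thm:block}. This would cost $\bigO(n^2)$ queries per call and $\bigO(n^3)$ in total. To save a factor $n$ we ask for the marks from the two ends inwards, so that a call which serves few players is cheap.

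\medskip
\noindent\texttt{FindPlan}\\
\textsf{Input:} One group $K_0$ of $n$ players.\\
\textsf{Output:} A plan, or the message ``unanimous''.
\begin{enumerate}
\item Set $h:=\lfloor n/2\rfloor$ and $d_0:=0$. For $t$ from $1$ to $h$ do:
\begin{enumerate}
\item Ask the players of $K_{t-1}$ for their marks $t$ and $n-t$.
\item If no group has more than $n/2$ members, ask everybody for all the marks, and return the plan given by a successful seed.
\item Otherwise let $K_t\subseteq K_{t-1}$ be the group with more than $n/2$ members, and set $d_t:=n-|K_t|$. Ask the players of $K_{t-1}\setminus K_t$ for all their marks. We say that the groups they form \emph{leave in round $t$}.
\item If $d_t=t$ and some seed beginning with the letter $K_t$ is successful, return the plan it gives, with block $K_t$.
\end{enumerate}
\item If $d_h=0$, return ``unanimous''.
\item Let $e$ be the largest $t\in\{0,\ldots,h\}$ with $d_t\geq t$. Form an alphabet with the groups which left in rounds $1,\ldots,e$ and with one letter $K$, which has multiplicity $|K_e|$ and the marks of $K_h$. If $e=0$, set $w:=K^n$. If $e>0$, let $w$ be the word given by a successful seed, and let $C$ be the first letter of this seed.
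\item Go through the groups $G$ which left in rounds $e+1,\ldots,h$, round by round and in the order of the list. For each of them, replace the $|G|$ leftmost remaining occurrences of $K$ by $G$. Then replace the remaining occurrences of $K$ by $K_h$. If $e=0$, let $C$ be the first group inserted. Return $w$ with block $C$.
\end{enumerate}
\medskip

Seeds are always tried in the lexicographic order of their first letter, first position and last position. Hence the procedure is blind.

\begin{Prop}\label{prop:find}
If \texttt{FindPlan} returns ``unanimous'', then all players have the same marks and $\bigO(n^2)$ queries have been used. Otherwise it returns a plan whose block has size $k<n$, after $\bigO\big(n(n-k)\big)$ queries.
\end{Prop}

\begin{proof}
Only marks are asked for, so the procedure never uses more than $\bigO(n^2)$ queries. If the loop is completed, all the marks are known, since $n-h\leq h+1$. This settles Step~2. In Step~1(b), Theorem~\ref{thm:block} gives a plan with $k\leq n/2$, and then $n^2\leq2n(n-k)$.

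In Step~1(d) we have $|K_t|=n-t$. The members of $K_t$ have common and known marks $j$ for $j\leq t$ and for $j\geq n-t$. By Remark~\ref{rem:local}, this is enough to carry out the test. These are also the only marks of $K_t$ which occur in \eqref{eq:plan}, so the result is a plan. At this point $t$ players have given all their marks and the others have given at most $2t$ marks. The cost is $\bigO(nt)=\bigO\big(n(n-k)\big)$.

It remains to show that Steps~3 and~4 give a plan with $k<n/2$. The sequence $(d_t)$ is nondecreasing, and $d_h<n/2$ gives $d_h\leq h$. By the choice of $e$ we therefore have
$$d_e=e,\qquad d_t\leq t-1\quad\text{for }e<t\leq h.$$
Suppose that $e>0$. Then the test of Step~1(d) was made in round $e$, and it was negative. Groups do not split after they leave. So the alphabet of Step~3 is that of round $e$, with $K$ in place of $K_e$, and the orders $\leq_j$ are the same for $j\leq e$ and $j\geq n-e$. By Remark~\ref{rem:local}, no seed beginning with $K$ is successful. The seed given by Theorem~\ref{thm:block} thus has $C\neq K$, and Step~4 does not touch its block. If $e=0$, the group $C$ occupies the first $|C|$ positions. In both cases $|C|\leq d_h<n/2$.

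Finally, consider a group $G$ which left in round $t>e$. Just after its insertion, at most $d_t\leq t-1$ positions carry a letter other than $K$, and no $K$ lies to the left of an occurrence of $G$. So $G$ occupies only positions $j\leq t-1$. Since $G$ and $K_h$ are contained in $K_{t-1}$, they have the same marks $0,\ldots,t-1$. The replacement therefore changes none of the marks compared in \eqref{eq:plan}, and the final word is a plan.
\end{proof}

\subsection{The algorithm}\mbox{}

\medskip
\noindent\texttt{ConnectedSymProp}\\
\textsf{Inputs:} One group $P$, and an interval $J$ with $\mu_p(J)>0$ for all $p\in P$.\\
\textsf{Output:} A connected division of $J$ among the players of $P$.
\begin{enumerate}
\item Normalize the measures on $J$ and run \texttt{FindPlan}.
\item If the result is ``unanimous'', cut $J$ at the common marks, give the pieces to $P$, and stop.
\item Otherwise run \texttt{Sweep} on the plan. Then call \texttt{ConnectedSymProp} on its block $C$ and on the interval $J'$.
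\end{enumerate}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
We now write $n$ for the total number of players, and we start with $J=X$. Let $n=n_0>n_1>\cdots>n_r$ be the numbers of players in the successive calls. They decrease strictly by Proposition~\ref{prop:find}, so the algorithm stops. By Proposition~\ref{prop:sweep} it returns a connected division, and by induction $\mu_p(J)\geq|P|/n$ for every $p\in P$ in every call.

A player served in the call $(P,J)$ gives the value $\mu_p(J)/|P|\geq1/n$ to each piece of her group. Hence the division is proportional. The algorithm is blind, so it is symmetric by Lemma~\ref{lem:blind}.

Up to a constant factor, the number of queries is at most
$$\sum_{i=0}^{r-1}n_i(n_i-n_{i+1})+n_r^2\leq n(n-n_r)+n\,n_r=n^2.$$
There are at most $n$ calls. Each of them makes $\bigO(n)$ searches among at most $n^3$ seeds, and \texttt{Extend} needs $\bigO(n^2)$ comparisons. The other steps are clearly polynomial.
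\end{proof}

\section{The limits of connected aristotelian algorithms}\label{sec:limits}

\subsection{Blocks cannot be avoided}
We use an adversary who keeps some freedom between the points already examined, as in \cite{Stromquist}. Arithmetic obstructions of a related kind are used for equitable division in \cite{ChezeExplicit}. Here the argument describes the shape of the output of an arbitrary algorithm.

\begin{Prop}\label{prop:rigid}
Let $\mathcal F$ be a connected aristotelian algorithm for hungry profiles. Partition the players into $m$ teams, let $\nu_1,\ldots,\nu_m$ be hungry measures, and let $0<\delta<1$. There exist probability measures $\nu_i'$ with
$$(1-\delta)\nu_i\leq\nu_i'\leq(1+\delta)\nu_i$$
and the following property. When the members of team $i$ have the measure $\nu'_i$, the output of $\mathcal F$ is a block division, possibly after moving empty pieces.
\end{Prop}

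\begin{proof}
\emph{The adversary.} We keep a finite set $Z$, initially $\{0,1\}$, and numbers $F_i(z)$ for $z\in Z$, with $F_i(0)=0$ and $F_i(1)=1$. For consecutive points $z<z'$ of $Z$ we maintain
\begin{equation}\label{eq:slopes}
(1-\delta)\,\nu_i([z,z'])<F_i(z')-F_i(z)<(1+\delta)\,\nu_i([z,z']).
\end{equation}
Let $\hat\nu_i$ be the probability measure which is proportional to $\nu_i$ on each such interval and satisfies $\hat\nu_i([0,z])=F_i(z)$ on $Z$.

When a new point $z$ is inserted in $Z$, the value $F_i(z)=\hat\nu_i([0,z])$ preserves \eqref{eq:slopes}, and so does every sufficiently close value. We can thus choose $F_i(z)$ outside the $\mathbb Q$-linear span of the earlier values of $F_i$, because this span is countable. We call such a value \emph{fresh}.

Consider a query to a member of team $i$. We first insert the points named in the query, if they are new, with fresh values for all teams. We answer $eval(x,y)$ by $F_i(y)-F_i(x)$. We answer $cut(x,a)$ by $\infty$ if $F_i(x)+a>1$, and otherwise by the point $y$ with $\hat\nu_i([0,y])=F_i(x)+a$. If $y$ is new, we insert it with $F_i(y)=F_i(x)+a$ and with fresh values for the other teams. So at each inserted point, at most one team has a value which is not fresh.

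\emph{The algorithm stops.} Suppose that it does not. The successive measures $\hat\nu_i$ are bounded by $2\nu_i$, so their distribution functions are equicontinuous, and a subsequence converges uniformly. The limit measure lies between $(1-\delta)\nu_i$ and $(1+\delta)\nu_i$, hence it is non-atomic and hungry. It agrees with every value $F_i(z)$ ever fixed. As cut points of hungry measures are unique, the limit profile gives the same answers as the adversary. Then $\mathcal F$ does not stop on this profile, a contradiction.

When $\mathcal F$ stops, we insert the cut points of its output which are new, with fresh values. Let $\nu_i'$ be the final measure $\hat\nu_i$. On this profile $\mathcal F$ makes the same run, so teammates receive equal values.

\emph{The block.} If a piece is empty, all the pieces of the same team have value zero and are empty. We move them to the point $0$ and get a block division. The case $m=1$ is trivial. So suppose that $m\geq2$ and that no piece is empty.

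Call \emph{run} a maximal sequence of consecutive pieces of one team. Among the points which separate two runs, let $z$ be the one inserted last. The two runs which meet at $z$ belong to different teams, so one of them belongs to a team $i$ for which $F_i(z)$ is fresh. Let this run cover $[u,v]$ with $r$ pieces, where $z\in\{u,v\}$. If team $i$ had another run, covering $[u',v']$ with $r'$ pieces, we would have
$$\frac{F_i(v)-F_i(u)}{r}=\frac{F_i(v')-F_i(u')}{r'}.$$
The four endpoints are distinct, since the two runs are separated by a nonempty piece. The three endpoints other than $z$ were in $Z$ before $z$. So $F_i(z)$ would be a rational combination of earlier values, which is excluded. Hence team $i$ has a single run.
\end{proof}

\subsection{Blocks are sufficient}
Fix a criterion $\Phi$, a number $c$ and $\varepsilon>0$. A \emph{candidate} for the current groups consists of a word $w_1\cdots w_n$ in which each group $G$ occurs $|G|$ times, of a group $C$ whose occurrences are consecutive positions $a+1,\ldots,a+k$, and of a rational number $r_G\geq0$ for each $G\neq C$. There are countably many candidates. We enumerate them in an order which depends only on the list of the sizes of the groups.

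\medskip
\noindent\texttt{BlockSearch}\\
\textsf{Input:} A hungry profile.\\
\textsf{Output:} A connected division with $\Phi>c-\varepsilon$.

\smallskip
\noindent Perform the following steps for each candidate in turn. Whenever a question splits a group, restart the enumeration with the new groups.
\begin{enumerate}
\item Compute $z_0,\ldots,z_a$ and $z_n,\ldots,z_{a+k}$ as in Steps 1 and 2 of \texttt{Sweep}, with $r_{w_j}$ in place of $1/n$. If a cut does not exist, or if $z_a>z_{a+k}$, go to the next candidate.
\item Ask $C$ for the points which divide $[z_a,z_{a+k}]$ into $k$ pieces of equal value.
\item Ask every group to evaluate every piece. If giving the $j$-th piece to the group $w_j$, for all $j$, yields $\Phi>c-\varepsilon$, return this division.
\end{enumerate}
\medskip

\begin{Prop}\label{prop:search}
If condition \emph{(iii)} of Theorem~\ref{thm:char} holds, then \texttt{BlockSearch} stops on every hungry profile and is symmetric.
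\end{Prop}

\begin{proof}
At the test of Step~3, the members of a group agree on the values of all the pieces. Since $\Phi$ is invariant under renaming, its value does not depend on the distribution inside the groups. So the algorithm is blind. Each player is indifferent between the pieces of her group, and Lemma~\ref{lem:blind} gives symmetry once termination is proved.

Suppose that the algorithm does not stop. There are at most $n-1$ restarts, so consider the groups after the last one. Choose a representative in each group and give her measure to the whole group. As no group splits any more, this changes none of the later answers. By (iii), the new profile has a block division with $\Phi\geq c$, the teams being the groups. Let $w$ be its word, $C$ its consecutive team, $z_j^*$ its cut points, and $v_G$ the value received by each member of $G$.

Consider the candidates $(w,C,(r_G))$ with $0\leq r_G\leq v_G$. By induction along the two sweeps, all cuts exist, $z_j\leq z_j^*$ for $j\leq a$, and $z_j\geq z_j^*$ for $j\geq a+k$. So these candidates pass Step~1. The distribution function of a hungry measure is a homeomorphism of $[0,1]$. Hence all the points computed in Steps~1 and~2 tend to the points $z_j^*$ when $(r_G)$ tends to $(v_G)$. By continuity of $\Phi$, one of these candidates is accepted, a contradiction.
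\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
A symmetric algorithm is aristotelian, so (i) implies (ii). By Proposition~\ref{prop:search}, (iii) implies (i).

Assume (ii), and consider teams with measures $\nu_1,\ldots,\nu_m$. Let $\lambda$ be the Lebesgue measure and let $0<\delta<1$. We apply Proposition~\ref{prop:rigid} to an algorithm which guarantees $\Phi\geq c-\delta$ and to the hungry measures $(1-\delta)\nu_i+\delta\lambda$. We get measures which differ from the $\nu_i$ by at most $2\delta$ on every interval, and a block division for them with $\Phi\geq c-\delta$.

Along a suitable sequence $\delta\to0$, the order of the players and the consecutive team are constant, and the cut points converge. Since the $\nu_i$ are non-atomic, the matrices of values converge to the matrix of the limit division for the $\nu_i$. This limit is therefore a block division with $\Phi\geq c$.
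\end{proof}

\subsection{Equal treatment forces envy}
We apply Theorem~\ref{thm:char} to
$$\Phi_1=\min_p\frac{\mu_p(X_p)}{\max_q\mu_p(X_q)},\qquad
\Phi_2=\min_{p,q}\big(\mu_p(X_p)-\mu_p(X_q)\big).$$
The denominators are at least $1/n$, so both functions are criteria. The first is the inverse of the envy ratio, and the second is minus the additive envy.

Let $Q_1,\ldots,Q_4$ be the four closed quarters of $[0,1]$, from left to right, and let $0<\theta<1$. We consider two measures which are uniform on each quarter, with the following masses.
$$\begin{array}{c|cccc}
 & Q_1&Q_2&Q_3&Q_4\\ \hline
\nu_A&1-\theta&0&\theta&0\\
\nu_B&0&\theta&0&1-\theta
\end{array}$$

\begin{Lem}\label{lem:example}
Suppose that the players form two teams $A$ and $B$, each with at least $h$ members, with the measures $\nu_A$ and $\nu_B$. In every block division there are players $p$ and $q$ such that
$$\Big(\mu_p(X_p)\leq\frac{1-\theta}{h}\ \text{ and }\ \mu_p(X_q)\geq\frac\theta2\Big)
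\quad\text{or}\quad
\Big(\mu_p(X_p)\leq\frac{\theta}{h}\ \text{ and }\ \mu_p(X_q)\geq1-\theta\Big).$$
\end{Lem}

\begin{proof}
The reflection $x\mapsto1-x$ exchanges the two measures. So we may suppose that the pieces of $A$ are consecutive, and we denote their union by $I$. The members of $A$ receive a value $\alpha\leq\nu_A(I)/h$, and the members of $B$ receive a value $\beta\leq\nu_B(X\setminus I)/h$.

Suppose first that $\alpha>0$ and $Q_2\subseteq I$. No piece of $A$ is contained in $Q_2$, since $\nu_A(Q_2)=0$. So $Q_2$ is covered by at most two pieces, and one of them is worth at least $\theta/2$ for $\nu_B$. As $\beta\leq(1-\theta)/h$, the first alternative holds for any $p\in B$.

Now suppose that we are not in this case. Then $I$ does not meet the interiors of both $Q_1$ and $Q_3$. Moreover $\beta>0$, because $\beta=0$ would force $I\supseteq[1/4,1]$, which is covered by the first case. So no piece of $B$ is contained in $Q_1$ or in $Q_3$.

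If $I$ misses the interior of $Q_3$, then $\alpha\leq(1-\theta)/h$, and $Q_3$ is covered by at most two pieces of $B$. The first alternative holds for any $p\in A$.

If $I$ misses the interior of $Q_1$, then $\alpha\leq\theta/h$. The leftmost nonempty piece belongs to $B$. It is not contained in $Q_1$, so it contains $Q_1$. The second alternative holds for any $p\in A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:envy}]
(a) By Theorem~\ref{thm:char}, a guarantee on $\Phi_1$ or $\Phi_2$ given by a connected aristotelian algorithm is met by a block division of every profile. Take the profile of Lemma~\ref{lem:example}, with teams of sizes $h$ and $n-h$. For $\theta=2-\sqrt2$ we have $\theta/(1-\theta)=\sqrt2$, and every block division has envy ratio at least
$$\min\Big(\frac{h\theta}{2(1-\theta)},\ \frac{h(1-\theta)}{\theta}\Big)=\frac h{\sqrt2}.$$
For $\theta=(2h+2)/(3h+4)$, every block division has additive envy at least
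$$\min\Big(\frac\theta2-\frac{1-\theta}h,\ 1-\theta-\frac\theta h\Big)=\frac{h^2-2}{h(3h+4)}.$$
This is at least $1/10$ for $h\geq2$, since $10(h^2-2)-h(3h+4)=(h-2)(7h+10)$.

(b) It is enough to check condition (iii) for $\Phi_1$ and $c=1/h$. If there is one team, we cut the cake into $n$ intervals of equal value. Otherwise, some team $C$ has $g\leq h$ members. Replace $C$ by one of its members. Every finite list of non-atomic measures has a connected envy-free division \cite{Stromquistexist}, so take one for these $n-g+1$ players. Then cut the interval of the representative of $C$ into $g$ intervals of equal value for her, and give them to the members of $C$.

The players outside $C$ envy nobody, so teammates among them receive equal values. We thus have a block division. For a member of $C$, no piece is worth more than $g\leq h$ times her own. Hence $\Phi_1\geq1/h$.

Finally, $h=1$ for $n=2,3$, and an envy ratio at most $1+\varepsilon$ implies an additive envy at most $\varepsilon$. Together with (a), this proves the last assertion.
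\end{proof}

\section{Conclusion}\label{sec:conclusion}
With connected pieces, a finite algorithm which treats equal players equally can be forced to seat one whole team side by side. This constraint is always compatible with proportionality, and the division can then be found symmetrically with $\bigO(n^2)$ queries. It is not compatible with an envy ratio in $o(n)$.

Several questions remain. The Even-Paz algorithm uses $\bigO(n\log n)$ queries, which is optimal for deterministic proportional division \cite{EdmondsPruhs}. Can a connected and proportional algorithm reach this bound if it is only asked to be aristotelian?

Our bounds on the envy ratio differ by a factor $\sqrt2$. By Theorem~\ref{thm:char}, finding the exact value is purely a question about block divisions. Is it $\sqrt2$ for four players?

Finally, \texttt{BlockSearch} needs hungry players, and we have no bound on its number of queries. Which criteria can be approached with a bounded number of queries, or for arbitrary non-atomic measures?

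\end{document}
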